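\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The area of block Gershgorin sets:\\ sharp limits for row-wise eigenvalue inclusion theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echeverr\'ia, Liesen and Nabben replaced the block Gershgorin sets of Feingold and Varga by smaller ones. We determine how much further the area can be reduced by any inclusion theorem that treats each block row separately and in the same way, and whose sets do not grow when off-diagonal blocks are multiplied from the right by contractions. For $m\times m$ blocks and the $2$-norm, the largest possible reduction factor, over all matrices with any number of block rows, is $\frac4\pi m\log m+O(m\log\log m)$. For the set of a single block row the factor is at most $\pi m+1$, and the constant $\pi$ is optimal. For block tridiagonal matrices the largest factor has order $m$. For general block matrices and the $\infty$-norm it has order $m^2$, and no induced norm gives a higher order.
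\end{abstract}

\section{Introduction}\label{s:intro}

Gershgorin's theorem attaches a set to each row of a matrix so that the union of these sets contains the spectrum. Feingold and Varga~\cite{FV} gave a version for block rows. Echeverr\'ia, Liesen and Nabben~\cite[Corollary~3.2]{ELN} tightened it by using the numbers $\|(A_{ii}-zI)^{-1}A_{ij}\|$ in place of $\|(A_{ii}-zI)^{-1}\|\,\|A_{ij}\|$; for the underlying notion of block diagonal dominance see also~\cite{Ben,Rob}. One can go further and take the norm of a whole block row at once, as was done recently for the $\infty$-norm in~\cite[Theorem~5]{Chen}. The classical study of sharpness~\cite{Var65,Var70,VK} asks which points of an inclusion set are eigenvalues of related matrices. We are not aware of earlier results on how much area such refinements can remove.

The step from~\cite{FV} to~\cite{ELN} can reduce the area by an arbitrarily large factor, already for $2\times2$ blocks. Our goal is to show that no second step of this kind exists among row-wise inclusion theorems, and to find the exact limit. We define this class of theorems, which includes a monotonicity condition, and recall its smallest member (Section~\ref{s:rules}). For $m\times m$ blocks and the $2$-norm we then show that the region of~\cite{ELN} can be reduced in area by the factor
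\[
\tfrac4\pi\, m\log m+O(m\log\log m)
\]
for suitable matrices, and by no more for any matrix (Section~\ref{s:two}). The upper bound depends neither on the number of blocks nor on the nonnormality of the diagonal blocks. The logarithm is caused by overlaps between the sets of different rows: for one block row the largest factor is $(\pi+o(1))m$. We also obtain a sharp lower bound on the area of a row's set in terms of the off-diagonal blocks alone. Finally, for any induced norm and at most $k$ nonzero off-diagonal blocks per row, we bound the factor by $O(m\min\{k,m\})$. This order is attained for the $\infty$-norm when $k\ge2$, and by block tridiagonal matrices for the $2$-norm (Section~\ref{s:other}).

Our results concern the eigenvalue inclusion sets of~\cite{ELN}, not the bounds on inverses proved there. They do not cover sets that couple several block rows, such as minimal Gershgorin sets or the sets in~\cite{CL}. In what follows, $\|\cdot\|$ denotes a norm on $\C^m$ and the matrix norm it induces, $\|\cdot\|_F$ is the Frobenius norm, $\Lambda(\cdot)$ is the spectrum, and $|E|$ is the area of $E\subset\C$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

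\section{Row-wise inclusion regions for eigenvalues}\label{s:rules}

We first specify the theorems to be compared. Let
\begin{equation}\label{eq:A}
A=[A_{ij}],\qquad A_{ij}\in\C^{m\times m},\quad i,j=1,\dots,n,\quad n\ge2 .
\end{equation}
A \emph{block row} is a tuple $R=(D;B_1,\dots,B_k)$ of $m\times m$ matrices with $k\ge1$. The block rows of $A$ are $R_i=(A_{ii};A_{i,i+1},\dots,A_{i,i+n-1})$, with column indices taken modulo $n$.

\begin{definition}\label{def:rule}
An \emph{inclusion rule} (for the block size $m$ and the norm $\|\cdot\|$) assigns a measurable set $\Omega(R)\subseteq\C$ to each block row $R$ such that
\begin{itemize}
\item[(i)] $\Lambda(A)\subseteq\Omega(A):=\bigcup_{i=1}^n\Omega(R_i)$ for every matrix as in \eqref{eq:A};
\item[(ii)] $\Omega(D;B_1K_1,\dots,B_kK_k)\subseteq\Omega(D;B_1,\dots,B_k)$ whenever $\|K_j\|\le1$ for all $j$.
\end{itemize}
\end{definition}

Condition (ii) says that weakening the couplings does not enlarge the set. For a block row $R$ and $z\notin\Lambda(D)$ we write
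\[
F_j(z)=(zI-D)^{-1}B_j,\qquad
N(z)=\max_{\|x_1\|,\dots,\|x_k\|\le1}\Big\|\sum_jF_j(z)x_j\Big\|,
\]
and we define the compact sets
\begin{align*}
G^{FV}(R)&=\Lambda(D)\cup\Big\{z:\ \|(zI-D)^{-1}\|\sum\nolimits_j\|B_j\|\ge1\Big\},\\
G(R)&=\Lambda(D)\cup\Big\{z:\ \sum\nolimits_j\|F_j(z)\|\ge1\Big\},\\
H(R)&=\Lambda(D)\cup\{z:\ N(z)\ge1\}.
\end{align*}
The first is the set of~\cite{FV}, and $G(R_i)$ is the set called $G_i^{new}$ in~\cite{ELN}. All three satisfy (ii), none depends on the order of the $B_j$ or on zero blocks, and $H(R)\subseteq G(R)\subseteq G^{FV}(R)$. For $m=1$ each of them is the Gershgorin disk.

The set $H(R)$ is a spectral value set in the sense of~\cite{HP}. The next lemma is the standard description of such sets, adapted to Definition~\ref{def:rule}.

\begin{lemma}\label{lem:min}
$H$ is an inclusion rule, and $H(R)\subseteq\Omega(R)$ for every inclusion rule $\Omega$ and every block row $R$.
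\end{lemma}

\begin{proof}
Let $z$ be an eigenvalue of $A$, and scale an eigenvector so that its largest block $x_i$ has norm one. Either $z\in\Lambda(A_{ii})$, or $x_i=\sum_{j\ne i}(zI-A_{ii})^{-1}A_{ij}x_j$. In both cases $z\in H(R_i)$, so $H$ is an inclusion rule.

Now let $z\in H(R)$. If $z\notin\Lambda(D)$, there are vectors with $\|x_j\|\le1$ such that $x=\sum_jF_j(z)x_j$ has norm at least one. Choose $y$ of dual norm at most one with $y^*x=1$, and put $K_j=x_jy^*$. Then $\|K_j\|\le1$ and $(D+\sum_jB_jK_j)x=zx$. If $z\in\Lambda(D)$, this equation holds with $K_j=0$ and an eigenvector $x$ of $D$. The block circulant matrix whose $k+1$ block rows all equal $(D;B_1K_1,\dots,B_kK_k)$ therefore has the eigenvalue $z$, with an eigenvector all of whose blocks equal $x$. By (i) and (ii), $z\in\Omega(R)$.
\end{proof}

For the $2$-norm one can take unit vectors $x_j$ and $K_j=U_j/\|x\|$ with unitary $U_j$. In that case the lemma, and hence all our bounds, only need (ii) for $K_j=tU_j$ with $0\le t\le1$.

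By Lemma~\ref{lem:min}, the best possible improvement of $G$ for a given matrix is $|G(A)|/|H(A)|$. The following example shows that the analogous ratio for $G^{FV}$ is unbounded.

\begin{example}
Take the $2$-norm, $D=\left[\begin{smallmatrix}0&t\\0&0\end{smallmatrix}\right]$ with $t>0$, and the single block $B_1=e_1e_1^T$. Then $F_1(z)=B_1/z$, so $G(R)=H(R)$ is the unit disk. Since $\|(zI-D)^{-1}\|\ge t/|z|^2$, we have $|G^{FV}(R)|\ge\pi t$.
\end{example}

\section{Bounds on the areas of inclusion regions in the 2-norm}\label{s:two}

In this section $\|\cdot\|$ is the $2$-norm, so that $N(z)=\max_{\|u\|=1}\sum_j\|F_j(z)^*u\|$. If $v$ is uniformly distributed on the unit sphere of $\C^m$, then $\mathbb E|v^*u|=\|u\|/\kappa_m$, where
\begin{equation}\label{eq:kappa}
\kappa_m=\frac{2\,\Gamma(m+\frac12)}{\sqrt\pi\,\Gamma(m)},\qquad
\frac4\pi\Big(m-\frac12\Big)<\kappa_m^2<\frac4\pi m .
\end{equation}
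The two inequalities follow from the logarithmic convexity of $\Gamma$. We put $\gamma=\kappa_m/\sqrt m$.

It is convenient to work with a quadratic substitute for $N$, familiar from bounds on the structured singular value~\cite{PD}. For $s>0$ let
\[
q(z)=\inf_{\theta}\Big\|\sum_j\theta_j^{-1}F_j(z)F_j(z)^*\Big\|^{1/2},\qquad
Q_s=Q_s(R)=\Lambda(D)\cup\{z:\ q(z)\ge s\},
\]
where the infimum is over $\theta_j>0$ with $\sum_j\theta_j=1$. The next result is the finite dimensional little Grothendieck inequality; cf.~\cite{Gor,Pis}. We include its short proof.

\begin{lemma}\label{lem:groth}
The sets $Q_s$ are compact, and $q\le\gamma N$. In particular, $Q_\gamma\subseteq H(R)$.
\end{lemma}

\begin{proof}
Let $P$ range over the positive semidefinite matrices of trace one. The minimax theorem gives
\[
q^2=\max_P\inf_\theta\sum_j\theta_j^{-1}\tr(PF_jF_j^*)=\max_P\Big(\sum_j\|F_j^*P^{1/2}\|_F\Big)^2 .
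\]
Thus $q$ is continuous and vanishes at infinity, so $Q_s$ is compact. If a matrix $M$ has the singular values $\sigma_a$, then $\sum_a\sigma_a^2|v_a|\le\|M\|_F(\sum_a\sigma_a^2|v_a|^2)^{1/2}$. Taking expectations gives $\|M\|_F\le\kappa_m\mathbb E\|Mv\|$. For a maximizing $P$ we obtain
\[
q\le\kappa_m\,\mathbb E\sum_j\|F_j^*P^{1/2}v\|\le\kappa_mN\,\mathbb E\|P^{1/2}v\|\le\kappa_mN/\sqrt m .\qedhere
\]
\end{proof}

Our plan is to remove the poles of the $F_j$ by modifying them only inside $Q_s$, and to recover them from the Cauchy--Pompeiu formula
\begin{equation}\label{eq:CP}
u(z)=\frac1\pi\int\frac{\db u(\zeta)}{z-\zeta}\,d^2\zeta .
\end{equation}
Here $\partial,\db$ are the Wirtinger derivatives and $d^2\zeta$ is area measure. We use \eqref{eq:CP} for bounded functions $u$ that are smooth outside a finite set not containing $z$, vanish at infinity, and have an integrable, compactly supported $\db u$. For scalar rational functions this is the method of pseudoanalytic extension; see Dyn'kin~\cite{Dyn}. Here we need one modification for all the $F_j$, at a cost that does not depend on $k$.

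Fix $c>1$ and a smooth convex function $f$ on $\R$ with $f=1$ on $(-\infty,1]$, $f'>0$ on $(1,\infty)$, and $f'=1$ on $[c,\infty)$. Then $0\le f'\le1$ and $\max\{1,x/c\}\le f(x)\le\max\{1,x\}$. Define
\[
g(x)=\frac1{f(x/c)},\qquad \chi(x)=1-\frac1{f(x)},\qquad h(x)=\int_1^x\frac{\chi(y)}{y}\,dy ,
\]
with $h=0$ on $(-\infty,1]$. The function $h$ is nondecreasing, $h(c)>0$, and $g=1$ on $[0,c]$. For $x\ge0$ and $\hat x=\max\{1,x\}$ we have
\begin{equation}\label{eq:gh}
0<g(x)\le1,\qquad g(x)\le\frac{c^2}{\hat x}\le\frac{c^2}{f(x)},\qquad 0\le h(x)\le\log(1+x).
\end{equation}

\begin{lemma}\label{lem:local}
Let $X(z)$ be a holomorphic matrix function with $m$ rows and at least $m$ columns, and let $S=XX^*$. Then
\[
\max\big\{\|\db g(S)\|_F^2,\ \|(\db g(S))S^{1/2}\|_F^2\big\}\le c^8\,\partial\db\tr h(S).
\]
\end{lemma}

\begin{proof}
We denote first divided differences by square brackets. For $x,y\ge0$, convexity gives $|g[x,y]|=g(x)g(y)f[x/c,y/c]/c\le g(x)g(y)f[x,y]$. Using \eqref{eq:gh} and $0\le f[x,y]\le1$ we get
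\begin{equation}\label{eq:dd}
\hat x\hat y\,g[x,y]^2\le c^4g(x)g(y)f[x,y]\le c^8\frac{f[x,y]}{f(x)f(y)}=c^8\chi[x,y].
\end{equation}
After multiplying $X$ from both sides by constant unitary matrices, we may assume that $X=[\diag(\sqrt{x_1},\dots,\sqrt{x_m}),\,0]$ at the point considered. With $Y=X'$ we have there
\[
(\db S)_{ab}=\sqrt{x_a}\,\overline{Y_{ba}},\qquad \partial S=(\db S)^*,\qquad \partial\db S=YY^* .
\]
For a smooth function $\psi$, the Daleckii--Krein formula~\cite[Section~V.3]{Bha} states that $(\db\psi(S))_{ab}=\psi[x_a,x_b](\db S)_{ab}$. Taking $\psi=g$ shows that both squared norms in the assertion are at most
\[
\sum_{a,b=1}^m\hat x_a\hat x_b\,g[x_a,x_b]^2|Y_{ba}|^2 .
\]
Next we differentiate $\partial\tr h(S)=\tr(h'(S)\partial S)$. Taking $\psi=h'$, and using $h'\ge0$ and $\chi(x)=xh'(x)$, we obtain
\[
\partial\db\tr h(S)\ge\sum_{a,b=1}^m\big(h'(x_b)+x_ah'[x_a,x_b]\big)|Y_{ba}|^2=\sum_{a,b=1}^m\chi[x_a,x_b]\,|Y_{ba}|^2 .
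\]
The assertion follows from \eqref{eq:dd}.
\end{proof}

We want to apply this to $S=\sum_j\theta_j^{-1}F_jF_j^*$, but good weights $\theta_j$ depend on $z$ in a nonholomorphic way. We will choose them by minimization, which preserves the inequality. This borrows the idea of Kiselman's minimum principle~\cite{Kis}.

\begin{lemma}\label{lem:W}
Let $R$ be a block row, $s>0$ and $c>1$. There is a smooth Hermitian matrix function $W$ on $\C\setminus\Lambda(D)$, with eigenvalues in $(0,1]$, such that the following assertions hold for $W$ and $\varphi=\sum_j\|(\db W)F_j\|_F$:
\begin{itemize}
\item[(a)] $W=I$ outside $Q_s$, and $q^2\lambda_{\min}(W)\le c^2s^2$;
\item[(b)] $\int\|\db W\|_F^2\le c^8\pi m$ and $\int\varphi^2\le c^8s^2\pi m$;
\item[(c)] $\displaystyle\sum_j\|F_j(z)\|_F\le\frac1\pi\int_{Q_s}\frac{\varphi(\zeta)}{|z-\zeta|}\,d^2\zeta$ for all $z\notin Q_s$.
\end{itemize}
\end{lemma}

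\begin{proof}
Dividing the $B_j$ by $s$, we may assume that $s=1$. For $t\in\R^k$ let $\theta_j(t)=e^{-t_j}/\sum_le^{-t_l}$ and
\[
S(z,t)=\sum_j\theta_j(t)^{-1}F_j(z)F_j(z)^*,\qquad \Phi(z,t)=\tr h(S(z,t))+\varepsilon\|t\|^2 ,
\]
where we choose first $\delta\in(0,1)$ and then $\varepsilon>0$ so small that
\begin{equation}\label{eq:eps}
m\,h\big(1/(1-\delta)\big)+\varepsilon k\log^2(k/\delta)<h(c).
\end{equation}
For $w\in\C^k$ let $X(z,w)$ consist of the $k^2$ blocks $e^{(w_j-w_l)/2}F_j(z)$, placed side by side. This matrix is holomorphic in $(z,w)$, and $XX^*=S(z,\re w)$.

Apply Lemma~\ref{lem:local} to $\xi\mapsto X(z,t+\xi t')$ with $t,t'\in\R^k$. It shows that $\tr h(S(z,t+t'\re\xi))$ is subharmonic in $\xi$, and hence convex in $\re\xi$. The Hessian of $\Phi(z,\cdot)$ is therefore at least $2\varepsilon I$. So there is a unique minimizer $t(z)$, and it is smooth by the implicit function theorem. We put
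\[
S(z)=S(z,t(z)),\qquad \Psi(z)=\Phi(z,t(z)),\qquad W(z)=g(S(z)).
\]

(a) If $q(z)<1$, there are weights $\theta^0_j$ with $\|\sum_jF_jF_j^*/\theta_j^0\|\le1$. Evaluating $\Phi$ at $t_j=-\log((1-\delta)\theta_j^0+\delta/k)$ and using \eqref{eq:eps} gives $\Psi(z)<h(c)$. Thus all eigenvalues of $S(z)$ are smaller than $c$, and $W(z)=I$. The second claim follows from $\|S(z)\|\ge q(z)^2$ and $xg(x)\le c^2$.

(b) Fix $z_0\notin\Lambda(D)$ and let $w(z)=t(z_0)+2(z-z_0)\,\partial t(z_0)$. Then $\re w(z)=t(z)+O(|z-z_0|^2)$. (In this paragraph the implied constants depend on the data.) Since the gradient of $\Phi(z,\cdot)$ vanishes at $t(z)$,
\[
S(z,\re w(z))=S(z)+O(|z-z_0|^2),\qquad \Phi(z,\re w(z))=\Psi(z)+O(|z-z_0|^4).
\]
So replacing $t(z)$ by $\re w(z)$ changes none of $S$, $\db W$ and $\partial\db\Psi$ at $z_0$. We apply Lemma~\ref{lem:local} to $X(z,w(z))$ and use that $\|\re w(z)\|^2$ is subharmonic. Since $z_0$ was arbitrary, we obtain
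\[
\max\big\{\|\db W\|_F^2,\ \|(\db W)S^{1/2}\|_F^2\big\}\le c^8\,\partial\db\Psi\quad\text{on }\C\setminus\Lambda(D).
\]
The Cauchy--Schwarz inequality with the weights $\theta_j=\theta_j(t(z))$ gives
\[
\varphi^2\le\sum_j\theta_j^{-1}\|(\db W)F_j\|_F^2=\|(\db W)S^{1/2}\|_F^2 .
\]

It remains to show that $\int\partial\db\Psi\le\pi m$. The function $U=\Psi+\log|\det(zI-D)|^2$ satisfies $\partial\db U=\partial\db\Psi\ge0$ outside $\Lambda(D)$. From $\Psi\le\Phi(z,0)$ and \eqref{eq:gh} we get
\[
U(z)\le\log\det\Big((zI-D)(zI-D)^*+k\sum_jB_jB_j^*\Big).
\]
Hence $U$ is bounded above near $\Lambda(D)$, and it extends to a subharmonic function on $\C$. Moreover, $U(z)-2m\log|z|$ is bounded above near infinity. By Jensen's formula, the measure $\Delta U/(2\pi)$ has mass at most $2m$. Since $\Delta=4\partial\db$, this proves (b).

(c) The functions $WF_j$ are bounded, because $\|WF_j\|^2\le\|WSW\|\le c^2$. They equal $F_j$ outside $Q_s$. The derivative $\db(WF_j)=(\db W)F_j$ vanishes outside $Q_s$ and is integrable by (b). Now apply \eqref{eq:CP} to $WF_j$, take norms, and sum over $j$.
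\end{proof}

For our first theorem we also need the result of P\'olya and Szeg\H{o}~\cite{PS} that among plates of given area the disk has the least Newtonian capacity. In terms of equilibrium measures, every compact $K\subset\C$ carries a positive measure $\nu$ with
\begin{equation}\label{eq:PS}
\int\frac{d\nu(z)}{|z-\zeta|}\le1\quad\text{for all }\zeta\in\C,\qquad \nu(K)\ge2\pi^{-3/2}|K|^{1/2}.
\end{equation}
If $K$ is a disk of radius $\rho$, then $\nu(K)=2\rho/\pi$ and the integral equals one on $K$.

\begin{theorem}\label{thm:row}
For the $2$-norm, every inclusion rule $\Omega$ and every block row $R=(D;B_1,\dots,B_k)$ satisfy
\begin{align}
|\Omega(R)|&\ge\frac{\pi}{\kappa_m^2}\Big(\sum_j\|B_j\|_F\Big)^2,\label{eq:floor}\\
|G(R)|&\le(\pi m+1)\,|\Omega(R)|.\label{eq:row}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:min} we may take $\Omega=H$. Apply Lemma~\ref{lem:W} with $s=\gamma$, and let $\mu=\frac1\pi\int\varphi$. Since $\varphi$ vanishes outside $Q_\gamma\subseteq H(R)$, part (b) and the Cauchy--Schwarz inequality give
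\[
\mu^2\le c^8\kappa_m^2|H(R)|/\pi .
\]
Multiplying (c) by $|z|$ and letting $z\to\infty$ yields $\sum_j\|B_j\|_F\le\mu$. As $c\to1$ we obtain \eqref{eq:floor}.

Let $K\subseteq G(R)\setminus H(R)$ be compact. The right hand side of (c) is at least one on $K$, and integrating it against the measure in \eqref{eq:PS} gives $\nu(K)\le\mu$. Therefore
\[
|K|\le\frac{\pi^3}4\mu^2\le c^8\frac{\pi^2}4\kappa_m^2|H(R)|\le c^8\pi m|H(R)|.
\]
Letting $c\to1$ and taking the supremum over $K$ proves \eqref{eq:row}.
\end{proof}

The bound \eqref{eq:row} does not pass to unions, since the sets $H(R_i)$ may overlap much more than the sets $G(R_i)$. We need to locate $G(A)$ in terms of the set $H(A)$ alone. For this we use the Calder\'on--Zygmund decomposition; cf.~\cite[Chapter~I]{Ste}.

\begin{lemma}\label{lem:CZ}
For each compact $E\subset\C$ there are disjoint squares $T$, with side lengths $\ell_T$ and centers $z_T$, that cover $E$ up to a null set and satisfy $\sum_T\ell_T^2\le8|E|$ and
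\[
\sum_T\ell_T^{-2}\int_T\|v\|_F^2\le C\int\|\nabla v\|_F^2 .
\]
Here $v$ is any bounded scalar or matrix function that vanishes outside $E$ and is locally Lipschitz outside a finite set.
\end{lemma}

\begin{proof}
Take the maximal dyadic squares with $|T\cap E|>|T|/8$. Their total area is at most $8|E|$, and they cover almost all of $E$ by the Lebesgue density theorem. By maximality, $|T\cap E|\le|T|/2$, so $v$ vanishes on at least half of $T$. If the right hand side is finite, then $v$ belongs to the Sobolev space $W^{1,2}$, and Poincar\'e's inequality gives $\int_T\|v\|_F^2\le C\ell_T^2\int_T\|\nabla v\|_F^2$. Now divide by $\ell_T^2$ and sum.
\end{proof}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $m\ge3$. For the $2$-norm, every inclusion rule $\Omega$ and every matrix $A$ as in \eqref{eq:A} satisfy
\[
|G(A)|\le\Big(\frac4\pi\,m\log m+Cm\log\log m\Big)|\Omega(A)| .
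\]
\end{theorem}

\begin{proof}
We may take $\Omega=H$. Apply Lemma~\ref{lem:CZ} to $E=H(A)$, and write $\ell(\zeta)=\ell_T$ for $\zeta\in T$. Put
\[
\eta=\frac1{\log m}<1,\qquad s=(1+\eta)\gamma,\qquad \beta=\frac{s^2m}{\pi}\le\frac{4(1+\eta)^2m}{\pi^2}\le2m .
\]

Fix a block row $R_i$, and note that $Q_s\subseteq Q_\gamma\subseteq E$. We first apply Lemma~\ref{lem:W} at the level $\gamma$ with $c^2=1+\eta$. The function $v=I-W$ vanishes outside $E$, and (a) gives $\|v\|_F\ge1-(1+\eta)^{-1}\ge\eta/2$ almost everywhere on $Q_s$. Since $W$ is Hermitian, $\|\nabla v\|_F^2=4\|\db W\|_F^2$. Hence (b) and Lemma~\ref{lem:CZ} give, with an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:hardy}
\int_{Q_s}\frac{d^2\zeta}{\ell(\zeta)^2}\le\frac{C_0m}{\eta^2}.
\end{equation}
Next we apply Lemma~\ref{lem:W} at the level $s$. Using the Cauchy--Schwarz inequality in (c), then (b), and letting $c\to1$, we get
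\begin{equation}\label{eq:point}
1\le\beta\int_{Q_s}\frac{d^2\zeta}{|z-\zeta|^2}\qquad\text{for all }z\in G(R_i)\setminus E .
\end{equation}

Let $M=(2C_0/\eta^3)^{1/2}$. By \eqref{eq:hardy}, the points $\zeta$ with $|z-\zeta|>Mm\,\ell(\zeta)$ contribute at most $\beta C_0/(\eta^2M^2m)\le\eta$ to the right hand side of \eqref{eq:point}. Let $E^*$ be the union of $E$ and the disks $|z-z_T|\le2\sqrt m\,\ell_T$. Then $|E^*|\le Cm|E|$, and $z\notin E^*$ implies $|z-\zeta|\ge\sqrt m\,\ell(\zeta)$ for all $\zeta$ in the squares. Thus every $z\in G(R_i)\setminus E^*$ satisfies
\[
1-\eta\le\beta\int_E\frac{\mathbf 1\{\sqrt m\,\ell(\zeta)\le|z-\zeta|\le Mm\,\ell(\zeta)\}}{|z-\zeta|^2}\,d^2\zeta .
\]
This inequality no longer involves $i$, so it holds on all of $G(A)\setminus E^*$. Integration over $z$ gives
\[
(1-\eta)\,|G(A)\setminus E^*|\le2\pi\beta\log(M\sqrt m)\,|E|\le\frac4\pi(1+\eta)^2m\,(\log m+2\log M)\,|E| .
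\]
Since $(1+\eta)^2/(1-\eta)=1+O(1/\log m)$ and $\log M=O(\log\log m)$, the proof is complete.
\end{proof}

We now show that the constants $\pi/\kappa_m^2$, $\pi$ and $4/\pi$ in Theorems~\ref{thm:row} and~\ref{thm:main} are optimal. In all three examples the diagonal blocks are diagonal matrices, and the number of off-diagonal blocks is large.

\begin{example}\label{ex:floor}
Let $0<\kappa<\kappa_m$. Riemann sums for $\kappa\,\mathbb E|v^*u|=(\kappa/\kappa_m)\|u\|$ converge uniformly on the unit sphere. Hence there are finitely many vectors $b_j\in\C^m$ with
\begin{equation}\label{eq:frame}
\sum_j\|b_j\|=\kappa,\qquad \sum_j|b_j^*u|\le\|u\|\quad\text{for all }u .
\end{equation}
For $D=0$ and $B_j=b_je_1^T$, the set $H(R)$ lies in the unit disk and $\sum_j\|B_j\|_F=\kappa$. So the constant in \eqref{eq:floor} is optimal for every $m$.

For the next two examples we combine several such rows. Let $\lambda_1,\dots,\lambda_L\in\C$ be distinct, and let $a_l,r_l>0$ with $\sum_l(a_l^2+2)\le m$. Choose integers $m_l\ge a_l^2+1$ with sum $m$, and put $D=\bigoplus_l\lambda_lI_{m_l}$. By \eqref{eq:kappa}, the $l$th eigenspace contains vectors $b_{lj}$ as in \eqref{eq:frame} with $\kappa=2a_l/\sqrt\pi$. We take the off-diagonal blocks $r_lb_{lj}e_1^T$. If $u_l$ denotes the component of $u$ in the $l$th eigenspace, then $\sum_{l,j}\|F_{lj}(z)^*u\|\le\sum_lr_l\|u_l\|/|z-\lambda_l|$. Consequently,
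\begin{equation}\label{eq:model}
\sum_{l,j}\|F_{lj}(z)\|=\frac2{\sqrt\pi}\sum_l\frac{a_lr_l}{|z-\lambda_l|},\qquad N(z)^2\le\sum_l\frac{r_l^2}{|z-\lambda_l|^2}.
\end{equation}
\end{example}

\begin{example}\label{ex:row}
On a disk of radius $\rho<\pi/2$, the equilibrium measure, normalized to mass one, has the potential $\pi/(2\rho)>1$. Approximate it weakly by finitely supported probability measures. Since $1/|z-\zeta|$ is lower semicontinuous, their potentials eventually exceed one at each point of the disk. By Fatou's lemma, for every $\varepsilon>0$ there are thus distinct points $\lambda_1,\dots,\lambda_L$ and weights $w_l>0$ with sum one such that
\[
\Big|\Big\{z:\ \sum_l\frac{w_l}{|z-\lambda_l|}\ge1\Big\}\Big|\ge(1-\varepsilon)\frac{\pi^3}4 .
\]
We keep these fixed, and for $m>2L$ we use \eqref{eq:model} with
\[
a_l^2=(m-2L)w_l,\qquad r_l^2=\frac{\pi w_l}{4(m-2L)} .
\]
Then $G(R)$ is the set displayed above. As $m\to\infty$, the set $H(R)$ lies in disks of radii $(1+o(1))r_l$ around the $\lambda_l$, with total area $(1+o(1))\pi^2/(4m)$. Hence $|G(R)|/|H(R)|\ge(1-\varepsilon-o(1))\pi m$.
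\end{example}

\begin{example}\label{ex:lattice}
We now let many block rows share their eigenvalues. For large $m$, let $\rho=\sqrt m/\log m$, and let $\mathcal P$ be the set of Gaussian integers $\lambda$ with $0<|\lambda|\le\rho$. It has $L=O(m/\log^2m)$ elements, and
\[
\sigma:=\sum_{\lambda\in\mathcal P}\frac1{|\lambda|^2}=2\pi\log\rho+O(1),\qquad
\sigma':=\sum_{\lambda\in\mathcal P}\frac1{|\lambda|(|\lambda|+1)}=\sigma+O(1).
\]
Put $a^2=(m-2L)/\sigma$ and $r=\sqrt\pi/(2a\sigma')$, so that
\begin{equation}\label{eq:r}
\frac1{\pi r^2}=\frac4{\pi^2}(m-2L)(\sigma+O(1))=\frac4\pi m\log m+O(m\log\log m).
\end{equation}
For a Gaussian integer $\omega$, let $R^\omega$ be the block row in \eqref{eq:model} with the eigenvalues $\omega+\lambda$ and the parameters $a_\lambda=a/|\lambda|$ and $r_\lambda=r$, for $\lambda\in\mathcal P$.

If $|z-\omega|\le1$, the first expression in \eqref{eq:model} is at least $2ar\sigma'/\sqrt\pi=1$. So $G(R^\omega)$ contains the unit square centered at $\omega$. For any $z$, the terms in the bound for $N(z)^2$, apart from that of a nearest eigenvalue, add up to $O(r^2\log L)=O(1/m)$. So $H(R^\omega)$ lies in the disks of radius $r'=r(1+O(1/m))$ around the points $\omega+\lambda$.

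Let $\omega$ run through a $J\times J$ square of Gaussian integers. For large $J$ the rows $R^\omega$, filled up with zero blocks, form a matrix $A$ with $n=J^2$, and
\[
|G(A)|\ge J^2,\qquad |H(A)|\le(J+2\rho)^2\pi r'^2 .
\]
By \eqref{eq:r}, the ratio is at least $\frac4\pi m\log m-O(m\log\log m)$ when $J$ is large enough.
\end{example}

Together, the theorems and examples determine the largest possible improvement.

\begin{corollary}\label{cor:sharp}
For the $2$-norm and $m\to\infty$,
\[
\sup_{\Omega,A}\frac{|G(A)|}{|\Omega(A)|}=\frac4\pi\,m\log m+O(m\log\log m),\qquad
\sup_{\Omega,R}\frac{|G(R)|}{|\Omega(R)|}=(\pi+o(1))\,m .
\]
The suprema are over all inclusion rules, and over all matrices or block rows with any number of $m\times m$ blocks and at least one nonzero off-diagonal block.
\end{corollary}

\section{Bounds for other norms and for block tridiagonal matrices}\label{s:other}

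In this section $\|\cdot\|$ is any induced norm, and we take the number of nonzero blocks into account. In the proof, a truncation of eigenvalues takes the place of the matrix $W$.

\begin{theorem}\label{thm:sparse}
If each block row of a matrix $A$ as in \eqref{eq:A} has at most $k\ge1$ nonzero off-diagonal blocks, then every inclusion rule $\Omega$ satisfies
\[
|G(A)|\le Cm\min\{k,m\}\,|\Omega(A)|,
\]
where $C$ does not depend on the norm.
\end{theorem}

\begin{proof}
Let $r=\min\{k,m\}$, and apply Lemma~\ref{lem:CZ} to $E=H(A)\subseteq\Omega(A)$. The union $E^*$ of $E$ and the disks $|z-z_T|\le2\ell_T$ has area at most $C|E|$. Fix $i$ and $z\in G(R_i)\setminus E^*$. Choose $x_j$ of norm one and $y_j$ of dual norm one with $y_j^*F_j(z)x_j=\|F_j(z)\|$, and put
\[
B=\sum_jB_jx_jy_j^*,\qquad F(\zeta)=(\zeta I-D)^{-1}B .
\]
Then $B$ has rank at most $r$, $\tr F(z)\ge1$, and $\|F(\zeta)\|\le N(\zeta)<1$ for $\zeta\notin E$.

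Outside a finite set, the eigenvalues $w_1(\zeta),\dots,w_m(\zeta)$ of $F(\zeta)$ can locally be labeled holomorphically. All functions below are symmetric in them. For $w\ne0$,
\[
\det(\zeta I-D)\prod_a\big(1-w_a(\zeta)/w\big)=\det(\zeta I-D-B/w)
\]
is a monic polynomial of degree $m$ in $\zeta$. So at most $m$ pairs $(\zeta,a)$ satisfy $w_a(\zeta)=w$, and the area formula gives
\begin{equation}\label{eq:energy}
\int e\le9\pi m,\qquad\text{where } e=\sum_a|w_a'|^2\,\mathbf 1\{|w_a|\le3\}.
\end{equation}

Fix a smooth function $\psi$ on $\C$ with $\psi(w)=w$ for $|w|\le2$ and $\psi(w)=0$ for $|w|\ge3$, and define
\[
\tau=\sum_a\psi(w_a),\qquad v=\Big(\sum_a\min\{1,(|w_a|-1)_+\}^2\Big)^{1/2}.
\]
Outside $E$ we have $\tau=\tr F$ and $v=0$. Moreover, $|\tau|\le Cr$ and $|\nabla v|^2\le e$ almost everywhere. Only the eigenvalues with $2\le|w_a|\le3$ contribute to $\db\tau$. There are at most $v^2$ of them, so $|\db\tau|\le Cv\sqrt e$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:CZ} and \eqref{eq:energy},
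\begin{equation}\label{eq:sum}
\sum_T\ell_T^{-1}\int_T|\db\tau|\le C\Big(\sum_T\ell_T^{-2}\int_Tv^2\Big)^{1/2}\Big(\int e\Big)^{1/2}\le Cm .
\end{equation}

From \eqref{eq:CP} we get
\[
1\le\tau(z)=\sum_TI_T,\qquad I_T=\frac1\pi\int_T\frac{\db\tau(\zeta)}{z-\zeta}\,d^2\zeta .
\]
Let $\xi_T(z)=\ell_T/|z-z_T|$. Since $|z-\zeta|\ge|z-z_T|/2$ on $T$, we have $|I_T|\le\xi_T\ell_T^{-1}\int_T|\db\tau|$. By \eqref{eq:sum} there is an absolute constant $c_0>0$ such that the squares with $\xi_T\le c_0/m$ contribute at most $1/2$. For the other squares we use Green's formula,
\[
|I_T|=\frac1{2\pi}\Big|\oint_{\partial T}\frac{\tau(\zeta)}{z-\zeta}\,d\zeta\Big|\le Cr\,\xi_T .
\]
The finitely many exceptional points do not contribute here, since $\tau$ is bounded. We have shown that
\[
\frac12\le Cr\sum_T\xi_T(z)\,\mathbf 1\{\xi_T(z)>c_0/m\}\qquad\text{for all }z\in G(A)\setminus E^* .
\]
The term belonging to $T$ has the integral $2\pi m\ell_T^2/c_0$ over $z\in\C$. Hence $|G(A)\setminus E^*|\le Crm|E|$.
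\end{proof}

Thus the improvement is $O(m^2)$ for every induced norm, and $O(m)$ for block tridiagonal matrices. Our last example, which has a nonnormal diagonal block when $m\ge2k$, shows that these orders are attained.

\begin{example}\label{ex:sparse}
Take the $p$-norm with $2\le p\le\infty$, and let $2\le k\le m$ and $d=\lfloor m/k\rfloor$. Let $Z\in\R^{d\times d}$ be the cyclic shift with ones in the positions $(l,l+1)$ and $(d,1)$. With $V=\diag(3^{1-d},\dots,3^{-1},1)$ and $D_0=VZV^{-1}$ we have
\[
(zI-D_0)^{-1}e_d=\frac{1}{z^d-1}\,\big[3^{1-d},\ 3^{2-d}z,\ \dots,\ z^{d-1}\big]^T .
\]
The $p$-norm $\alpha(z)$ of this vector satisfies
\[
|z|^{d-1}\le|z^d-1|\,\alpha(z)\le\sqrt{9/8}\,\max\{1,|z|\}^{d-1}.
\]
Let $D=(I_k\otimes D_0)\oplus I_{m-kd}$ and $B_j=0.8\,k^{-1/p}e_{jd}e_1^T$ for $j=1,\dots,k$. The nonzero rows of different $F_j$ are disjoint, and hence
\[
N(z)=0.8\,\alpha(z),\qquad \sum_j\|F_j(z)\|=\rho\,\alpha(z),\qquad\text{where }\rho=0.8\,k^{1-1/p}>1.1 .
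\]

Each $z\in H(R)$ satisfies $|z^d-1|\le0.9\max\{1,|z|^d\}$. So $H(R)$ lies in the annulus $0.1\le|z|^d\le10$, whose area is at most $100\pi/d$. If $1\le|z|\le\rho$ and $\cos(d\arg z)\ge1/2$, then $|1-z^{-d}|\le1$. This gives $\alpha(z)\ge1/|z|$ unless $z\in\Lambda(D)$, and so $z\in G(R)$. Therefore $|G(R)|\ge\pi(\rho^2-1)/3$, and
\[
\frac{|G(R)|}{|H(R)|}\ge\frac{d(\rho^2-1)}{300}\ge\frac{m\,k^{1-2/p}}{C}.
\]

The block circulant matrix with the block rows $R$ has the same ratio. For $p=\infty$ it is at least $mk/C$, which matches Theorem~\ref{thm:sparse} and gives the order $m^2$ for $k=m$. For $k=2$ we may instead take the block tridiagonal Toeplitz matrix $A=\operatorname{tridiag}(B_1,D,B_2)$ with $n\ge3$. Its first and last block rows give subsets of $G(R)$ and $H(R)$, so $G(A)=G(R)$ and $H(A)=H(R)$. Hence, for $2\le p\le\infty$, the largest possible improvement for block tridiagonal matrices has exact order $m$.
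\end{example}

\end{document}
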